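# Reconstructing Big Trees When Mutations Are Rare but Adversarial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that an evolutionary tree can be recovered from short sequences usually assume a Markov model in which sites and lineages evolve independently. We assume only that each site changes on each edge with a conditional probability, given the past, between $f$ and $g$. Within these bounds an adversary may couple the sites, drive separate lineages towards each other, and decide which lineages split. We show that for small $g$ there is a sharp threshold at $f=2g^2+O(g^3)$, uniformly in the number $n$ of leaves. If $f\le 2g^2(1-g)$, different binary trees can generate identically distributed sequences of every length. If $2g^2\le(1-\varepsilon)f$ and $g$ is below a small constant times $\varepsilon$, then $k=O(\varepsilon^{-2}f^{-1}\log n)$ sites determine the tree with high probability. For fixed $\varepsilon$ this length is optimal. The true tree is then the only one that passes a test taking $O(n^2k)$ time. When $g/f$ is bounded and $g$ is small enough, the tree can also be constructed in $O(n^2k)$ time.

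## 1 Introduction

Erdős, Steel, Székely and Warnow [4, 5] argued that the main obstacle to reconstructing a large evolutionary tree is the sequence length needed before the answer can be trusted. Their Short Quartet Method recovers almost every $n$-leaf tree from polylogarithmically many sites, under the Cavender-Farris model with mutation probabilities in a fixed range $[f,g]$. They also showed that $\Omega(\log n)$ sites are needed under any model. They suggested that coming close to this bound requires a close match between the model and the algorithm.

The logarithmic bound has since been attained for mutation probabilities below the Kesten-Stigum threshold. Mossel [10] treated balanced trees, and Daskalakis, Mossel and Roch [3] treated all trees with discretized edge lengths; see also [9]. Roch and Sly [12] proved the same bound for maximum likelihood. These results assume independent, identically distributed sites, and lineages that evolve independently once they separate. The no-common-mechanism model [17] gives each site its own parameters, and Steel [14] studied consistency under it, but it keeps both kinds of independence.

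Natural selection need not respect either kind. It can produce the same substitutions in unrelated lineages, and such convergence has misled real analyses [2]. We therefore ask whether short sequences suffice when nothing is known about the process except the bounds $f$ and $g$. The results are as follows.

- **Above the threshold.** If $2g^2\le(1-\varepsilon)f$ and $g\le c_0\varepsilon$ for an absolute constant $c_0$, then $O(\varepsilon^{-2}f^{-1}\log n)$ sites determine the tree, whatever its size and depth (Theorem 9). A proposed tree can be verified in quadratic time, however it was found.
- **An algorithm.** If $g/f$ is bounded and $g$ is small in terms of that bound, the tree can be constructed in quadratic time from $O(f^{-1}\log n)$ sites (Theorem 14).
- **Matching lower bounds.** If $f\le2g^2(1-g)$, no sequence length suffices. In every case $\Omega(f^{-1}\log n)$ sites are needed. If the adversary could foresee future randomness, the length needed would be exponential in the diameter (Theorem 15).

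Felsenstein [6] showed that parsimony can fail on four taxa when $f$ is below about $g^2$. In the Cavender-Farris model this is a defect of one method. In our setting a zone twice as wide defeats every method, and to first order it is no wider for large trees than for four taxa.

This last point is the main difficulty. An adversary can steer a distant lineage to within roughly $fk/g$ sites of a given sequence. Near the threshold that is about $2gk$, which is also a possible distance between sibling leaves. So pairwise distances no longer reveal which quartets are short. We know of no earlier sequence-length guarantee that permits this kind of dependence between lineages.

Two limitations should be stated. Our constants are very poor, so the admissible $g$ is far below the Kesten-Stigum threshold. Also, near $f=2g^2$ we can verify the tree in polynomial time, but we find it only by exhaustive search.

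## 2 Basics

A tree is *binary* if every vertex has degree 1 or 3. Our trees are unrooted, with $n\ge4$ labelled leaves. A *cherry* is a pair of leaves with a common neighbour. The *span* of a set of vertices is the smallest subtree containing it. As in [4], an *edi-subtree* is a component left by deleting an edge, rooted at its endpoint of that edge. Sequences have $k$ sites over any finite alphabet with at least two letters, and $H$ denotes Hamming distance.

**Definition 1.** Let $0<f\le g<1/2$. An *$(f,g)$-process* starts with one vertex carrying an arbitrary sequence, and repeats the following step.

1. The adversary chooses a vertex $u$ of degree less than 3 and attaches a new edge $e=uv$.
2. Independent uniform variables $U_{e,1},\dots,U_{e,k}\in[0,1]$ are drawn. The sites in $F_e=\{i:U_{e,i}<f\}$ are *forced* on $e$. Those in $G_e=\{i:U_{e,i}<g\}$ are *open* on $e$.
3. The adversary chooses the sequence $X_v$. The set $S_e$ of sites at which it differs from $X_u$ must satisfy $F_e\subseteq S_e\subseteq G_e$.

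Every choice may depend on everything drawn so far, and on independent extra randomness. The process must end with a binary tree $T$ with $n$ leaves, which the adversary labels. We observe only the leaf sequences.

Suppose that letters are generated one at a time, and that each changes with a conditional probability $p\in[f,g]$ given all earlier ones. Letting it change when $U_{e,i}<p$ gives an $(f,g)$-process. So the definition is a tree analogue of the semi-random sources of Santha and Vazirani [13]. It includes the Cavender-Farris, general Markov and no-common-mechanism models whenever their probabilities of change lie in $[f,g]$.

Fix a failure probability $\delta\in(0,1)$ and put
$$L=\ln(n/\delta),\qquad \eta=gfk+\sqrt{fkL}.$$
Our error terms will be multiples of $\eta$. Constants in $O(\cdot)$ are absolute, except for dependence shown by a subscript.

**Lemma 2.** *Suppose that $g^2\le f$ and that $fk/L$ exceeds a suitable absolute constant. With probability at least $1-\delta/2$, the following hold for all distinct edges $e,e',e''$ of $T$.*

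*(a) $|F_e|\ge fk-O(\eta)$ and $|G_e|\le2gk$.*

*(b) $|G_e\cap G_{e'}|\le g^2k+O(\eta)$, while $|F_e\cap G_{e'}|$ and $|G_e\cap G_{e'}\cap G_{e''}|$ are $O(\eta)$.*

*(c) If $u$ and $v$ were present before $e$ was added, then $X_u$ and $X_v$ differ on at most $fH(X_u,X_v)+O(\eta)$ sites of $F_e$.*

*Proof.* Number the edges and vertices in order of creation. Each count is then binomial, in (c) conditionally on the past. Apart from $|G_e|$, whose mean is $gk$, each has mean at most $fk$. The last two counts in (b) have mean at most $gfk$. Apply Bernstein's inequality and a union bound over $O(n^3)$ counts. ∎

The next lemma is where we use the adversary's lack of foresight. However large a subtree is, its most recent edges leave a visible trace.

**Lemma 3.** *Assume the conclusions of Lemma 2. Let $V$ be a set of at most $p$ vertices whose sequences are pairwise within distance $pgk$. Let $e$ be one of the last $p$ edges of the span of $V$ to be created. Then at all but $O_p(\eta)$ sites of $F_e$, the vertices of $V$ on one side of $e$ carry one letter and those on the other side carry another.*

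*Proof.* Let $E$ consist of the last $p$ edges of the span, or of all its edges if there are fewer. The other edges, together with the oldest vertex of the span, form a subtree. For $v\in V$ let $v^-$ be the vertex of this subtree nearest to $v$. It was present before $e$ was added, and the path from $v^-$ to $v$ lies in $E$.

By (a), the sequences $X_{v^-}$ are pairwise within distance $5pgk$. By (c), they all agree at all but $O_p(\eta)$ sites of $F_e$. By (b), all but $O_p(\eta)$ sites of $F_e$ are open on no other edge of $E$. At a site with both properties, the paths from $v^-$ to $v$ start with the same letter and change only on $e$. ∎

We also need to control dense groups of changes.

**Definition 4.** A site is *$(r,j)$-crowded* at a vertex $v$ if, for some $m\ge j$, there is a subtree containing $v$ that has at most $rm$ edges, on at least $m$ of which the site is open. We call this subtree an *$m$-witness*.

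**Lemma 5.** *Let $r\ge1$ be an integer, let $j\in\{2,3\}$, and suppose that $36^rg\le1/8$. With probability at least $1-\delta/2$, only $O_r(g^jk+L)$ sites are $(r,j)$-crowded at each vertex of $T$.*

*Proof.* This is a Peierls argument, adjusted for the adaptive choice of $T$. Draw the variables $U_{e,i}$ in advance on an infinite rooted 3-regular tree. The process grows $T$ inside this tree, and sees the variables of an edge when it adds that edge. When a vertex $w$ is created, the variables below $w$ are unseen, so they are still independent and uniform.

At most $9^h$ subtrees with $h$ edges contain a given vertex, since each is traced by a walk of length $2h$. Put $\beta=36^rg$. For a fixed vertex and site, an $m$-witness exists with probability at most $\sum_{h\le rm}9^h2^hg^m\le\beta^m$.

Let $J=j+\lceil2L\rceil$. Counting witnesses by their top vertices, the expected number of sites that have an $m$-witness with $m\ge J$ somewhere in $T$ is at most
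$$4nk\beta^J\le4nk\beta^j(\delta/n)^4.$$
By Markov's inequality, this number exceeds $\beta^jk$ with probability at most $\delta/16$.

An $m$-witness at $v$ with $m<J$ lies in the subtree below $w$, where $w$ is the ancestor $rJ$ levels above $v$, or the root if $v$ is not that deep. There are fewer than $2n$ vertices $w$, and at most $3\cdot2^{rJ}$ positions for $v$ relative to $w$. For each choice, the number of sites with such a witness is binomial with mean at most $2\beta^jk$. Bernstein's inequality and a union bound complete the proof. ∎

We estimate ancestral letters by a simplified form of Fitch's rule [7].

**Definition 6.** Let $a$ be an edi-subtree of any binary tree on the observed leaves. At each site we define its *estimate* $\hat X_a$, which is a letter or the symbol "?". A leaf has its observed letter. Otherwise, consider the estimates of the two child subtrees. If exactly one distinct letter occurs among them, $\hat X_a$ is that letter. In all other cases it is "?". The *cap* of $a$ is the set of at most 126 edges in its first six levels.

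From now until Section 5, *crowded* means $(3,3)$-crowded.

**Lemma 7.** *Let $a$ be an edi-subtree of $T$, and consider a site that is not crowded at its root. Let $X_a$ be the true letter at that root. If no edge of the cap changes, then $\hat X_a=X_a$. If at most one changes, then $\hat X_a$ is $X_a$ or "?".*

*Proof.* Let $d(a)$ be 0, 1 or 2 according as $\hat X_a$ is correct, "?", or a wrong letter. Define the *value* of a subtree to be three times its number of changed edges minus its number of edges. We claim that if $d(a)\ge1$, then some subtree of $a$ containing the root has value at least $d(a)+1$.

For a child $b$, define $d'(b)$ like $d(b)$, but comparing $\hat X_b$ with $X_a$. The rule gives $d'(b_1)+d'(b_2)\ge d(a)+1$ whenever $d(a)\ge1$. Each child with $d'(b)\ge1$ supplies a subtree of value at least $d'(b)$:

- If the edge to $b$ changes, take that edge alone, which has value 2.
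- Otherwise $d'(b)=d(b)$, and we add that edge to the subtree given by induction.

The union of these subtrees proves the claim.

If this subtree has $m$ changed edges, its value is at most $2m$, so $m\ge d(a)$. It has at most $3m$ edges. As the site is not crowded, $m\le2$, and so the subtree lies in the cap. ∎

## 3 The Coincidence Test

On the true tree, two given edges change at the same site at most about $g^2k$ times. Our test checks local consequences of this bound on a proposed tree $T'$, using only the leaf sequences.

### 3.1 Displayed splits

**Definition 8.** A *family* in $T'$ is a set $A$ of at least two pairwise disjoint edi-subtrees. Its *span* is the span of their roots, and these roots are the leaves of the span. A *split* of $A$ is a partition into two nonempty parts.

A site is *constant* on $A$ if all members have the same letter as their estimate. It *displays* a split if the estimates equal one letter on one part and a different letter on the other.

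A set of edges of the span *induces* a split if two members are in different parts exactly when the path between them contains an odd number of these edges. Let $\mu(\sigma)$ be the number of single edges that induce $\sigma$, and let $\nu(\sigma)$ be the number of unordered pairs of distinct edges that induce it.

### 3.2 The test

Let $s$ be the absolute constant of Lemma 12 below. Call a family *small* if its span has at most $2s$ edges. Given $f$, $g$ and $\varepsilon$, put $\tau=\varepsilon fk/4$. The tree $T'$ *passes the Coincidence Test* if the following conditions hold.

- **(C1)** Every small family is constant at all but $600sgk$ sites.
- **(C2)** Every split $\sigma$ of a small family with $\mu(\sigma)=0$ is displayed by at most $\nu(\sigma)g^2k+\tau$ sites.
- **(C3)** Suppose two small families have vertex-disjoint spans and their union is a family. If $\sigma$ is a split of one and $\sigma'$ is a split of the other, then at most $\mu(\sigma)\mu(\sigma')g^2k+\tau$ sites display both.

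All estimates can be computed in $O(nk)$ time. A family is determined by its span, so there are $O(n)$ small families. The test therefore takes $O(n^2k)$ time.

Our main result is the following.

**Theorem 9.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon<1$, and suppose that*
$$2g^2\le(1-\varepsilon)f,\qquad g\le c_0\varepsilon,\qquad k\ge\frac{C_0\ln(n/\delta)}{\varepsilon^2f}.$$
*Then for every $(f,g)$-process, with probability at least $1-\delta$, the tree $T$ is the only binary tree on its leaves that passes the Coincidence Test.*

## 4 Analysis of the Coincidence Test

Assume the conclusions of Lemma 2, and of Lemma 5 with $r=j=3$. In particular, $O(\eta)$ sites are crowded at each vertex. The rest of the proof is deterministic.

We have $\eta\le(c_0+C_0^{-1/2})\varepsilon fk$. The constants hidden in the $O(\eta)$ terms below do not depend on $c_0$ or $C_0$. We may therefore choose $c_0$ and $C_0$ so that each such term is less than $\tau$. Since $2g^2k\le fk-4\tau$, this gives
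$$2g^2k+\tau<fk-O(\eta),\qquad 4g^2k+\tau<2fk-O(\eta).\tag{1}$$

### 4.1 The true tree passes

**Lemma 10.** *The tree $T$ passes the test.*

*Proof.* The *region* of a small family consists of its span and the caps of its members. It has at most $254s$ edges. In checking each condition, discard the $O(\eta)$ sites that are crowded at the root of a member involved. By Lemma 7, a remaining site with no change in the region is constant. With Lemma 2(a), this proves (C1).

For (C2) and (C3), also discard the sites with three or more changes in the regions involved. There are $O(\eta)$ of these by Lemma 2(b).

Suppose that a remaining site displays $\sigma$, where $\mu(\sigma)=0$. If some estimate were a wrong letter, both changes would lie in the cap of that member. Then $\sigma$ would separate this member from all the others, giving $\mu(\sigma)\ge1$. So all estimates are correct. There must then be exactly two changes on the span, and they cut it into three components. The middle component contains the root of a member, since $\mu(\sigma)=0$. Hence the two outer components carry the same letter, and the two edges induce $\sigma$. Lemma 2(b) now gives (C2).

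In (C3) the two regions are edge-disjoint. A remaining site that displays both splits therefore has exactly one change in each region. A single change in a cap cannot display a split, by Lemma 7. So the two changed edges induce $\sigma$ and $\sigma'$ respectively, and Lemma 2(b) gives (C3). ∎

### 4.2 Windows

To obtain the constant 2, we need families whose spans omit very few side branches.

**Definition 11.** Let $q$ be an edge of a binary tree $S$. A *frame* of $q$ consists of $q$ and, for each edge adjacent to $q$, a path that starts with that edge and leads away from $q$ to a leaf of $S$. It has three leaves if $q$ is pendant, and four otherwise. A *window* of $q$ is a subtree $W$ such that

1. every leaf of $W$ is a leaf of $S$;
2. no two vertices of degree 2 in $W$ are adjacent;
3. $W$ contains a frame of $q$ whose non-leaf vertices all have degree 3 in $W$.

By condition 2, at most two edges of $W$ induce any given split of its leaves.

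**Lemma 12.** *There is an absolute constant $s$ such that, in every binary tree $S$ with at least four leaves and with $c$ cherries, all but at most $c/8$ edges have a window with at most $s$ edges.*

*Proof.* Call an internal vertex *bare* if it has no leaf neighbour. There are $c-2$ bare vertices. Put $b=672$.

Root $S$ at a leaf. Repeatedly choose a lowest vertex whose remaining subtree contains at least $b$ bare vertices, put it in a set $Z$, and remove that subtree. At the end $|Z|\le c/b$, and each component of $S-Z$ contains fewer than $b$ bare vertices.

Next, whenever two vertices of $Z$ are joined by a path of length 2, 3 or 4 with interior outside $Z$, add that path to $Z$. Each step adds at most three vertices and reduces the number of components of the forest induced on $Z$. So finally $|Z|\le4c/b$.

A *border* vertex is a vertex outside $Z$ with a neighbour in $Z$. By construction it has only one such neighbour, and two border vertices in the same component of $S-Z$ are at distance at least 3.

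At most $21|Z|\le c/8$ edges have an endpoint within distance 2 of $Z$. Let $q$ be any other edge, and let $K$ be its component of $S-Z$. The internal vertices of $S$ in $K$, together with their neighbours in $Z$, form a tree with fewer than $b$ vertices of degree 3. Those neighbours are leaves of this tree, so $K$ has at most $b+1$ border vertices.

We first build a frame. Start each path along an edge adjacent to $q$, which does not lead to a border vertex. At each internal vertex, continue to a leaf if possible, and otherwise to a vertex that is not a border vertex. This can be done because the two forward neighbours are at distance 2 from each other. Every internal vertex reached, except the last, is bare. So the non-leaf vertices of the frame lie within distance $b$ of $q$, and none is a border vertex.

At most $2b$ vertices of $K$ are bare or border vertices. So there is a $d$ with $b+2\le d\le5b+2$ such that none of them is at distance $d-1$ or $d$ from $q$. Let $W$ consist of the internal vertices of $S$ in $K$ within distance $d$ of $q$, together with the leaves adjacent to them.

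An internal vertex at distance less than $d$ has degree 3 in $W$, unless it is a border vertex, when it has degree 2. An internal vertex at distance $d$ has a leaf neighbour, and its only non-leaf neighbour in $W$ has degree 3. Thus $W$ is a window of $q$, and it has at most $s=2^{5b+5}$ edges. ∎

### 4.3 No other tree passes

Suppose that $T'\ne T$ passes the test. Repeatedly replace a cherry common to both trees by a single leaf. This is the usual subtree reduction [1]; matching subtrees are also used to compare two trees in [12].

We obtain distinct trees $\bar T\subseteq T$ and $\bar T'\subseteq T'$ with the same leaves and no common cherry. They have at least four leaves. Each leaf stands for an edi-subtree shared by $T$ and $T'$, so its estimate is the same in both. A set of two or more of these leaves is thus a family in both trees. From here on, "small", $\mu$ and $\nu$ refer to $T'$.

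Put $D=2^{2s+2}$ and $t=20sD$. We will repeatedly use the following fact.

**(V)** *Let $A$ be a small family of leaves of the reduced trees, and let $e$ be one of the last $2t$ edges of its span in $T$. Then all but $O(\eta)$ sites of $F_e$ display the split that $e$ induces on $A$.*

Indeed, $A$ is constant at all but $O(gk)$ sites by (C1). By Lemma 7, each estimate differs from the true sequence at the corresponding root in $T$ at $O(gk)$ sites. So Lemma 3 applies to these roots, with $p$ an absolute constant. Finally, only $O(\eta)$ sites of $F_e$ are open on a cap or crowded at a root, and at all other sites the estimates are correct.

We first show that the two trees agree wherever a family has a bounded span in both.

**Lemma 13.** *Let $A$ be a small family of leaves of the reduced trees whose span in $T$ has at most $2t$ edges. Let $B\subseteq A$. Suppose that, in $T'$, every non-leaf vertex of the span of $B$ has degree 3 in the span of $A$. Then every split of $B$ induced by an edge of $T$ is also induced by an edge of $T'$.*

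*Proof.* Suppose that an edge $e$ of $T$ induces a split of $B$ that no edge of $T'$ induces. Let $\sigma$ be the split it induces on $A$. Then $\mu(\sigma)=0$, and any pair of edges of $T'$ that induces $\sigma$ lies in the span of $B$. We claim that $\nu(\sigma)\le2$.

Work in the span of $A$ in $T'$. Take two distinct pairs inducing $\sigma$, and let $\Delta$ be their symmetric difference, so that $|\Delta|\in\{2,4\}$. Every path between leaves meets $\Delta$ an even number of times. Hence $\Delta$ is the edge boundary of a nonempty set $Q$ of non-leaf vertices.

The number of boundary edges of a component of $Q$ is two plus its number of vertices of degree 3. Every boundary edge lies in the span of $B$, so its endpoint in $Q$ has degree 3. Each component therefore has at least three boundary edges. It follows that $Q$ is connected and has exactly two vertices $x,y$ of degree 3. Thus $Q$ is the path from $x$ to $y$, and $\Delta$ consists of two edges at $x$ and two at $y$.

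Two edges at $x$ induce the same split as the third edge at $x$, and likewise at $y$. Since $\mu(\sigma)=0$, each pair has one edge at $x$ and one at $y$. The first pair now determines $x$ and $y$ as the closest endpoints of its two edges, and so it determines the second pair. This proves the claim.

By (C2), at most $2g^2k+\tau$ sites display $\sigma$. By (V), at least $fk-O(\eta)$ do. This contradicts (1). ∎

*Proof of Theorem 9.* For every edge $q$ of $\bar T'$ that has a window with at most $s$ edges, fix such a window $W_q$ and a frame as in Definition 11. For the two pendant edges of a cherry, use the same window and frame.

Let $A_q$ be the leaf set of the window and $B_q$ the leaf set of the frame. Let $\sigma_q$ be the split of $B_q$ induced by $q$. No other edge of $T'$ induces it, so $\mu(\sigma_q)=1$.

Call $q$ *good* if the span of $A_q$ in $T$ has at most $t$ edges, and *long* otherwise. Let $N$ be the number of edges of $\bar T'$ that are long or have no such window.

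*Step 1: good edges correspond to disjoint sets of true edges.* For good $q$, let $P_q$ be the set of edges of $\bar T$ that induce $\sigma_q$ on $B_q$. This set is nonempty. That is immediate when $|B_q|=3$, and follows from Lemma 13 when $|B_q|=4$.

Suppose that $e\in P_q\cap P_{q'}$ for distinct good edges $q,q'$. If the two frames are vertex-disjoint, then by (V) at least $fk-O(\eta)$ sites display both $\sigma_q$ and $\sigma_{q'}$. By (C3), at most $g^2k+\tau$ do, contradicting (1).

If the frames meet, then $A_q\cup A_{q'}$ is small, with span $W_q\cup W_{q'}$. Its span in $T$ has at most $2t$ edges, because the spans of $A_q$ and $A_{q'}$ in $T$ share $e$. Apply Lemma 13 with $B=B_q\cup B_{q'}$, whose span in $T'$ is the union of the frames. It gives a single edge of $T'$ that induces both $\sigma_q$ and $\sigma_{q'}$. This edge equals both $q$ and $q'$, which is impossible. So the sets $P_q$ are disjoint.

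*Step 2: most of the $N$ exceptional edges are long.* Call an edge $e$ of $\bar T$ *settled* if $P_q=\{e\}$ for some good $q$. The two reduced trees have equally many edges. By Step 1, at most $N$ good edges have $|P_q|\ge2$. Hence at most $2N$ edges of $\bar T$ are unsettled.

Consider a cherry $\{a,a'\}$ of $\bar T'$. Suppose that both its pendant edges are good and have $|P_q|=1$. Their common frame has leaves $a,a',x$, and in $\bar T$ both $a$ and $a'$ are adjacent to the median of these three. This gives a common cherry, which does not exist. So $\bar T'$ has at most $2N$ cherries.

In particular $N\ge1$. By Lemma 12, at most $N/4$ edges lack a window of the required size, so at least $3N/4$ edges are long.

*Step 3: each long edge gives a long visible path of $\bar T$.* A window meets the windows of at most $D$ edges, including its own. So we can select at least $3N/(4D)$ long edges whose windows are pairwise vertex-disjoint.

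Let $q$ be selected. Cut the span of $A_q$ in $T$ at its oldest vertex and at its vertices of degree 3. This gives at most $2s$ paths. On each of them, the edges were created in order and induce the same split of $A_q$. The last $t$ edges of the span meet each path in a terminal segment. Hence these $t$ edges contain a path $I_q$ with at least $t/(2s)=10D$ edges, all inducing one split $\pi_q$ of $A_q$. Fact (V) applies to every edge of $I_q$. Since $W_q$ is a window, $\mu(\pi_q)\le2$.

We make two observations.

- *The path $I_q$ contains at most $D$ settled edges.* Otherwise there is an edge $e\in I_q\cap P_{q'}$ with $q'$ good and $W_{q'}$ disjoint from $W_q$. By (V), at least $fk-O(\eta)$ sites display both $\pi_q$ and $\sigma_{q'}$. By (C3), at most $2g^2k+\tau$ do, contradicting (1).
- *The paths of two selected edges $q,q'$ share at most one edge.* If they shared two, then by (V) and Lemma 2(b) at least $2fk-O(\eta)$ sites would display both $\pi_q$ and $\pi_{q'}$. By (C3), at most $4g^2k+\tau$ do, again contradicting (1).

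*Step 4: there is no room for these paths.* Count the pairs of adjacent unsettled edges in $\bar T$. Each edge is adjacent to at most four others, so there are at most $4N$ such pairs. By the first observation, each selected path contains at least $10D-1-2D\ge7D$ of them. By the second, no pair lies in two selected paths. Therefore
$$4N\ge\frac{3N}{4D}\cdot7D=\frac{21N}{4},$$
which is false because $N\ge1$. So no $T'\ne T$ passes. Together with Lemma 10, this proves the theorem. ∎

## 5 A Quadratic-Time Method When $g/f$ Is Bounded

When $g/f$ is bounded and $g$ is small, similar sequences must be close in the tree. This allows a direct construction. Estimating ancestral sequences recursively, in order to reach deep edges, goes back to [10, 3]. Our *Median Method* estimates all of them before choosing any edge.

- Start with a list containing the leaf sequences.
- For each triple in the list that is pairwise within distance $9gk$, form its sitewise majority, breaking ties arbitrarily. Add the result to the list if it is at distance more than $fk/2$ from every member. Continue until every such triple has been tried.
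- Return a minimum spanning tree of the list under Hamming distance.

**Theorem 14.** *For every integer $\rho\ge1$ there are constants $g_\rho,C_\rho>0$ with the following property. Suppose that $g\le\rho f$, $g\le g_\rho$ and $k\ge C_\rho f^{-1}\ln(n/\delta)$. Then for every $(f,g)$-process, with probability at least $1-\delta$, the Median Method returns $T$ in $O_\rho(n^2k)$ time.*

*Proof.* Put $R=11\rho$. Assume the conclusions of Lemma 2, and of Lemma 5 with $r=R+1$ and $j=2$. Here $g^2k+L=O_\rho(\eta)$. By the choice of constants, every $O_\rho(\eta)$ term below is an arbitrarily small fraction of $fk$.

Every edge satisfies $fk-O(\eta)\le|S_e|\le2gk$. For vertices $u,v$ joined by a path $P$, we have
$$H(X_u,X_v)\ge\sum_{e\in P}|S_e|-O_\rho(\eta)\quad\text{if }|P|<R,\tag{2}$$
$$H(X_u,X_v)>10gk\quad\text{if }|P|\ge R.\tag{3}$$
Inequality (2) follows from Lemma 2(b). If (3) failed, Lemma 3 would apply to the last $R$ edges of $P$. With Lemma 2(b), it would give $H(X_u,X_v)\ge Rfk-O_\rho(\eta)>10gk$, a contradiction.

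Fix a site, and start with the forest of edges that change at that site. Whenever two components are within distance $R$, join them by the connecting path. Call the final components *clusters*. A cluster with $m$ changed edges has at most $(R+1)m$ edges. Call the site *bad* at $v$ if $v$ lies in a cluster with at least two changed edges. By Lemma 5, only $O_\rho(\eta)$ sites are bad at any vertex.

We claim that the members of the list represent distinct vertices, and that the member representing $v$ equals $X_v$ at every site that is not bad at $v$. This holds at the start.

By (3), a triple that is tried represents three vertices pairwise within distance $R$. Let $v$ be their median. At a given site, call the path from $v$ to one of the three *spoiled* if it contains a changed edge, or if the site is bad at its far end. If at most one path is spoiled, the majority is the letter of $X_v$. If two are spoiled, the clusters responsible are within distance $R$, so they coincide. This cluster contains $v$ and at least two changed edges, so the site is bad at $v$.

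The majority is therefore a valid representative of $v$. By (2) and (3), it is added exactly when $v$ is not yet represented. This proves the claim.

Suppose that some vertex is never represented. Root $T$ at a leaf and take a deepest such vertex $v$. Its two children are represented. So is its parent, its sibling, or a child of its sibling. Hence $v$ is the median of three represented vertices pairwise within distance 4. Their representatives are pairwise within $8gk+O_\rho(\eta)\le9gk$, so $v$ would have been represented. Thus the final list represents every vertex.

By (2) and (3), the representatives of two nonadjacent vertices are farther apart than those of any adjacent pair on the path between them. So $T$ is the unique minimum spanning tree.

Finally, each member has $O_\rho(1)$ others within distance $9gk$. Hence $O_\rho(n)$ triples are tried, each in $O(nk)$ time. ∎

## 6 Lower Bounds

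We now show that the threshold and the sequence length in Theorem 9 are the right ones, and that the adversary's lack of foresight is essential. Part (a) below belongs to a line of examples in which one tree imitates another [15, 16, 8]. Those examples use mixtures of sites, whereas ours uses dependence between lineages. Part (b) is the familiar argument from an edge with no change; compare [11].

**Theorem 15.** *Let $0<f\le g<1/2$. The following hold already for two letters.*

*(a) Suppose that $f\le2g^2(1-g)$. Let $T$ be any binary tree, and let $T'$ be obtained from it by a nearest-neighbour interchange. For every $k$, there are $(f,g)$-processes on $T$ and on $T'$ whose leaf sequences have the same distribution.*

*(b) If $k\le(\ln n)/(4f)$, there is an $(f,g)$-process on which every method succeeds with probability at most $1/3+o(1)$ as $n\to\infty$.*

*(c) Suppose that the adversary may see all the variables $U_{e,i}$ in advance. Then on any tree shape of diameter $d$, it can hold every method to success probability at most $1/2+k(1-g+f)^d$.*

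*Proof.* (a) Let $uv$ be the edge of the interchange. Let $a,b$ be the other neighbours of $u$, and $c,d$ those of $v$, named so that $T'$ exchanges $b$ and $c$. Generate the sites independently, starting from a uniform letter at $u$. With a parameter $h\in[f,g]$, use the following rules in order.

- The edge $uv$ changes with probability $f$.
- The edges $ua$ and $vd$ change independently, each with probability $g$.
- The edge $ub$ changes with probability $h$ if $vd$ changed and $ua$ did not, and with probability $f$ otherwise.
- The edge $vc$ changes with probability $h$ if $ua$ changed and $vd$ did not, and with probability $f$ otherwise.

The law of the letters at $a,b,c,d$ is determined by the law of the partition they define. The rules for changes are symmetric under exchanging $a$ with $d$ and $b$ with $c$ simultaneously. So the partitions $b|acd$ and $c|abd$ are equally likely. Conditioning on whether $uv$ changes gives
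$$\Pr(ab|cd)-\Pr(ac|bd)=f(1-2f)(1-2g)-2(1-f)g(1-g)(h-f).$$

This is positive at $h=f$. At $h=g$ it is at most zero, because $g-f\ge g(1-2g)$ and $2g^2(1-g)\ge f$. Choose $h$ so that it vanishes. The joint law is then invariant under exchanging $b$ and $c$, so the same construction on $T'$ gives the same law. Grow the four subtrees from $a,b,c,d$ in the same way in both trees.

(b) Take a tree with $n$ leaves and $m=\lfloor(n-2)/2\rfloor$ vertices of degree 4, all other internal vertices having degree 3. Resolve each vertex of degree 4 by a new edge, choosing independently and uniformly among the three ways. Start the process at a leaf, and change only the forced sites.

Each new edge has no change with probability $(1-f)^k\ge n^{-1/2}$, independently of the others. So with probability at least $1-e^{-m/\sqrt n}$, some new edge has no change. Condition on the starting sequence, on all the changes, and on all resolutions except the one at the first such edge. The leaf sequences are now fixed, while the remaining resolution is still uniform.

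(c) Choose two leaves at distance $d$. They do not form a cherry, since $d\ge3$. With probability at least $1-k(1-g+f)^d$, every site is open but not forced on some edge of the path between them. The adversary can then make the number of changes on this path even at every site, so that the two leaves have identical sequences. It exchanges their labels with probability $1/2$, which changes the tree but not the data. ∎

The table summarizes the results for $(f,g)$-processes, with $\varepsilon$ and $\rho$ fixed.

| Range of mutation probabilities | Sites needed | Computation |
|---|---|---|
| $f\le2g^2(1-g)$ | no length suffices | not applicable |
| $f\ge2g^2/(1-\varepsilon)$ and $g\le c_0\varepsilon$ | $\Theta(f^{-1}\log n)$ | tree verified in $O(n^2k)$ time |
| $f\ge g/\rho$ and $g\le g_\rho$ | $\Theta(f^{-1}\log n)$ | tree constructed in $O(n^2k)$ time |

It remains open whether the tree can be constructed in polynomial time throughout the middle row, and where the threshold lies when $g$ is not small.

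## References

1. B. L. Allen and M. Steel, Subtree transfer operations and their induced metrics on evolutionary trees, *Ann. Comb.* **5**, 1–15 (2001).
2. T. A. Castoe et al., Evidence for an ancient adaptive episode of convergent molecular evolution, *Proc. Natl. Acad. Sci. USA* **106**, 8986–8991 (2009).
3. C. Daskalakis, E. Mossel and S. Roch, Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture, *Probab. Theory Related Fields* **149**, 149–189 (2011).
4. P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow, Constructing big trees from short sequences, *Proc. ICALP 1997*, LNCS 1256, 827–837.
5. P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow, A few logs suffice to build (almost) all trees (I), *Random Structures Algorithms* **14**, 153–184 (1999).
6. J. Felsenstein, Cases in which parsimony or compatibility methods will be positively misleading, *Syst. Zool.* **27**, 401–410 (1978).
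7. W. M. Fitch, Toward defining the course of evolution: minimum change for a specific tree topology, *Syst. Zool.* **20**, 406–416 (1971).
8. F. A. Matsen and M. Steel, Phylogenetic mixtures on a single tree can mimic a tree of another topology, *Syst. Biol.* **56**, 767–775 (2007).
9. R. Mihaescu, C. Hill and S. Rao, Fast phylogeny reconstruction through learning of ancestral sequences, *Algorithmica* **66**, 419–449 (2013).
10. E. Mossel, Phase transitions in phylogeny, *Trans. Amer. Math. Soc.* **356**, 2379–2404 (2004).
11. E. Mossel and M. Steel, A phase transition for a random cluster model on phylogenetic trees, *Math. Biosci.* **187**, 189–203 (2004).
12. S. Roch and A. Sly, Phase transition in the sample complexity of likelihood-based phylogeny inference, *Probab. Theory Related Fields* **169**, 3–62 (2017).
13. M. Santha and U. V. Vazirani, Generating quasi-random sequences from semi-random sources, *J. Comput. System Sci.* **33**, 75–87 (1986).
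14. M. Steel, Can we avoid "SIN" in the house of "no common mechanism"?, *Syst. Biol.* **60**, 96–109 (2011).
15. M. A. Steel, L. A. Székely and M. D. Hendy, Reconstructing trees when sequence sites evolve at variable rates, *J. Comput. Biol.* **1**, 153–163 (1994).
16. D. Štefankovič and E. Vigoda, Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions, *J. Comput. Biol.* **14**, 156–189 (2007).
17. C. Tuffley and M. Steel, Links between maximum likelihood and maximum parsimony under a simple model of site substitution, *Bull. Math. Biol.* **59**, 581–607 (1997).
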